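# The Optimal Width of the Phase Transition in Job Success

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of human and AI work due to Celis, Huang and Vishnoi, the probability of completing a job rises from $\theta$ to $1-\theta$ within a window around a critical ability. Their bound on this window grows with the square root of the number of skills when the other parameters are fixed. We replace their variance term by an effective variance, which is never larger and can be independent of the number of skills. We also replace their factor $\sqrt{\ln(1/\theta)}$ by one of order $\ln(1/\theta)/\sqrt{\ln(1/\theta)+\ln(1/\delta)}$, where $\delta\le1$ bounds the influence of a single subskill. For normal noise we determine the worst-case factor, including its leading constant, up to an additive $O(1/\sqrt{1+\ln(1/\delta)})$. Jobs that are judged by their worst task attain the bound. The proof also gives the optimal leading term on each side of the Gaussian threshold of Keller, Mossel and Sen.

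## 1 Introduction

Training a worker, or pairing one with a generative AI tool, often changes ability only slightly. Whether such a change matters depends on how abruptly success responds to ability.

Celis, Huang and Vishnoi [CHV] study this question for jobs with $n$ skills, each having a decision-level part and an action-level part. Their main theorem (Theorem 3.2 there) states that the success probability passes from $\theta$ to $1-\theta$ within distance

$$\gamma_1=\frac{\sqrt{V_0\ln(1/\theta)}}{D},\qquad V_0=nL^2(\sigma_1^2+\sigma_2^2),\tag{1}$$

of a critical ability. Here $L$ is a Lipschitz constant of the job error, $\sigma_1,\sigma_2$ are noise levels, and $D$ is the least rate at which ability lowers the expected error. Their results on merging workers and on productivity compression depend on this width.

The quantity $V_0$ treats every subskill as having its largest possible effect at the same time. This is accurate for a plain average. In a job with many possible bottlenecks, however, only a few subskills matter in any one attempt. This leads to our question: *How wide can the transition be for a general monotone job, and which jobs make it widest?*

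**Our contributions.**

- *A narrower window.* We replace $V_0$ by an effective variance $V$ and gain a further factor when no subskill is influential (Theorem 3.2). We assume neither symmetry nor convexity.
- *Optimality.* For normal noise, our upper bound and a matching lower bound have ratio tending to $1$ as $\theta\to0$, uniformly in the influence (Theorem 3.3). The same example shows that (1) needs an extra factor $\sqrt2$ for normal noise.
- *Merging.* The new width carries over to the condition under which merging two workers pays off (Corollary 3.4).
- *Gaussian thresholds.* We find the optimal leading term for the distance from level $\theta$ to level $1/2$ over all transitive increasing sets (Corollary 3.5).

**Related work.** The bound (1) comes from a McDiarmid-type inequality, which makes no use of monotonicity. Later work [HXV] studies phase transitions in a different model, concerning delegation to AI. We know of no later improvement of (1).

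The idea of obtaining dimension-free bounds by moving the parameter of a monotone family appears in the exponential steepness argument of Grimmett and Piza [GP]. It also appears in the bicriterion inequality of Alon et al. [A+, Theorem 3]. Both concern binary variables. Part (a) of our theorem adapts this idea, using the covariance approach to concentration [BGH].

That small influences sharpen thresholds goes back to Talagrand [Tal] and Friedgut and Kalai [FK]. Keller, Mossel and Sen [KMS] proved the Gaussian analogue. Related superconcentration bounds appear in [CL, Tan], and the closest is the two-level deviation inequality of Paouris and Valettas [PV, Section 2]. These Gaussian results have unspecified constants, and the deviation inequalities rely on worst-case gradient bounds. Our part (b) uses their hypercontractive step, but allows a lower bound on the slope of the mean to replace a gradient bound.

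Sharp moderate deviations for Gaussian maxima have been obtained through convexity [Che], which job errors need not have. Our sharp bound, part (c), comes instead from Borell's noise stability theorem [Bor], applied to the covariance between the error and its excess over a threshold.

## 2 Model

We use the model of [CHV].

**The job model.** A job has $m$ tasks $T_1,\dots,T_m\subseteq[n]$. Skill $j$ has a decision-level subskill $(j,1)$ and an action-level subskill $(j,2)$. We write $i=(j,\ell)$ for a subskill and $s_i\in[0,1]$ for its difficulty.

**The worker model.** At level $\ell$, the worker has a noise level $\sigma_\ell$ and an average ability $E_\ell(s)\in[0,1]$ governed by a parameter $\mu_\ell$. Examples are the constant profile $\mu_\ell$, the linear profile $c-(1-\mu_\ell)s$ and the polynomial profile $1-s^{\mu_\ell}$.

Put $e_i=1-E_\ell(s_i)$ and $\sigma_i=\sigma_\ell$. The subskill errors $\zeta_i$ follow one of three laws.

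- **(U)** $\zeta_i=e_i+\min\{e_i,1-e_i\}\cdot\mathrm{Unif}[-\sigma_i,\sigma_i]$, with $\sigma_i\le1$.
- **(T)** $\zeta_i$ is $N(e_i,\sigma_i^2)$ conditioned to lie in $[0,1]$.
- **(C)** $\zeta_i$ is $N(e_i,\sigma_i^2)$ and is clipped to $[0,1]$ before use.

The laws (T) and (C) cover both readings of the normal noise in [CHV].

**Measuring job-worker fit.** Nondecreasing functions $h,g,f$ aggregate subskills into skills, skills into tasks, and tasks into the job. Their composition is the job error $\mathsf{Err}:[0,1]^{2n}\to[0,1]$. We extend it to $\mathbb R^{2n}$ by clipping its arguments. For a threshold $\tau$, the success probability is $P=\Pr[\mathsf{Err}(\zeta)\le\tau]$.

## 3 Theoretical results

The job and the parameters $\mu_2,\sigma_1,\sigma_2$ are fixed. The decision-level ability $\mu=\mu_1$ ranges over an interval $J$. Proofs are in Appendix B.

### 3.1 Notation and assumptions

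**Assumption 3.1 (Noise independence).** *The $2n$ errors $\zeta_i$ are independent.*

**Sensitivity to ability.** Each $e_i$ is a nonincreasing $C^1$ function of $\mu$. Let $r_i=\inf_J|e_i'|$. For example, $r_{j1}=s_{j1}$ for a linear profile, and $r_{j2}=0$ always.

Let $M(\mu)=\mathbb E\,\mathsf{Err}(\zeta)$ and $D=\operatorname{ess\,inf}_J|M'|$. When $J$ is the full parameter range, $D$ is the quantity $\mathrm{MinDer}_{\mu_1}$ of [CHV]. We assume that $D>0$ and that $M(\mu^c)=\tau$ for some $\mu^c\in J$.

Given $\theta\in(0,1/2)$, call $\gamma$ a *valid width* if, for $\mu\in J$,

$$P\le\theta\ \text{ when }\mu\le\mu^c-\gamma,\qquad P\ge1-\theta\ \text{ when }\mu\ge\mu^c+\gamma.$$

**Lipschitz assumption.** The function $\mathsf{Err}$ is $L_i$-Lipschitz in coordinate $i$, where $0<L_i\le L$. The assumption of [CHV] is the case $L_i=L$.

**Effective variance.** Choose any $\eta\ge0$ and set

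$$d_i=(L_i\sigma_i^2-\eta r_i)_+,\qquad R=\operatorname*{ess\,sup}_{\zeta\in[0,1]^{2n}}\sum_i d_i\,\partial_i\mathsf{Err}(\zeta),\qquad V=\eta D+R.\tag{2}$$

The choice $\eta=0$ gives $V\le V_0$. We exclude the deterministic case $V=0$.

**Influence.** Let $\mathrm{Inf}_i(\mu)=\mathbb E[\partial_i\mathsf{Err}(\zeta)]/L_i\in[0,1]$, where a partial derivative that does not exist is read as $0$. Let $\delta>0$ satisfy

$$\mathrm{Inf}_i(\mu)\le\delta\cdot\frac{\eta|M'(\mu)|+R}{V}\tag{3}$$

for all $i$ and almost all $\mu\in J$ (all $\mu\in J$ if $\eta=0$). The fraction is at least $1$. Thus any upper bound on the influences is an admissible $\delta$, and $\delta=1$ is always admissible.

Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail. Define

$$u=\ln\frac1\theta,\quad a=\bar\Phi^{-1}\big(\min\{\delta,\tfrac12\}\big),\quad w=\sqrt{a^2+4},\quad S=\sqrt{w^2+2u}-w.\tag{4}$$

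Then $w\sim\sqrt{2\ln(1/\delta)}$ as $\delta\to0$. For $\delta\le1$, the quantity $S$ is of order $u/\sqrt{u+\ln(1/\delta)}$.

### 3.2 Threshold effect in job success probability

**Theorem 3.2 (Sharp phase transition in job success probability).** *Under the assumptions of Section 3.1, and for each of the laws (U), (T), (C), the width*

$$\gamma=\Gamma\cdot\frac{\sqrt V}{D}$$

*is valid for each of the following values of $\Gamma$:*

*(a) $\Gamma=\sqrt{2u}$.*

*(b) $\Gamma=C_0S$, where $C_0$ is an absolute constant.*

*(c) $\Gamma=S+11/w$, provided that $\eta=0$, or the noise is (C), or the noise is (U) with $\sigma_1\le0.99$.*

With $\eta=0$, part (a) is ordinary Gaussian concentration and gives a width of at most $\sqrt2\gamma_1$. Section 3.3 shows that this $\sqrt2$ is necessary for normal noise. For (U), part (a) remains true with $\sigma_i/2$ in place of $\sigma_i$ in (2), by Lemma A.1(ii). It then gives a width of at most $\gamma_1/\sqrt2$.

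A positive $\eta$ charges the decision-level noise to the slope $D$. If all $r_{j1}\ge r>0$, then $\eta=L\sigma_1^2/r$ gives

$$V\le\frac{LD}{r}\,\sigma_1^2+L\Lambda\,\sigma_2^2,\qquad \Lambda=\operatorname{ess\,sup}\sum_j\partial_{j2}\mathsf{Err}.\tag{5}$$

So for every monotone job, the factor $n$ multiplying $\sigma_1^2$ in (1) can be replaced by $D/(Lr)$. Moreover, $\Lambda\le1$ for every composition of weighted averages, maxima and minima. For such jobs $n$ disappears from the bound.

**Illustrative example: bottleneck jobs.** Suppose each task uses $k$ skills, $h$ and $g$ are averages, $f=\max$, and $\sigma_1=\sigma_2=\sigma$. Then $L=1/(2k)$ and $\sum_i\partial_i\mathsf{Err}=1$ on the cube. Hence $\eta=0$ gives $V=\sigma^2/(2k)=(k/n)V_0$.

Suppose also that the difficulties are equal and that the symmetries of the task-skill graph act transitively on the skills. Then $\delta=k/n$ is admissible, and

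$$\gamma_1\asymp\frac{\sigma\sqrt{nu}}{kD},\qquad\text{whereas}\qquad\gamma\asymp\frac{\sigma u}{D\sqrt{k\,(u+\ln(n/k))}}.$$

For fixed $\theta$, the improvement is a factor of order $\sqrt{(n/k)(1+\ln(n/k))}$.

### 3.3 Bottleneck jobs have the widest transition

Consider the bottleneck job with $m$ disjoint tasks of $k$ skills each and all difficulties equal to $1/2$. Take the linear profiles $E_\ell(s)=\frac34-(1-\mu_\ell)s$, whose full parameter range is $J=[\frac14,1]$. Let $\mu_2=\frac12$, $\tau=M(\frac12)$ and $\sigma_1=\sigma_2=\sigma>0$. With $\eta=0$ we have $V=\sigma^2/(2k)$ and $\delta=1/m$, and Theorem 3.2(c) applies.

**Theorem 3.3 (Optimality of the width).** *Fix $m\ge1$, $\theta\in(0,1/2)$ and $0<\Gamma\le S-4/w$. For the job above:*

*(i) Under (T) or (C), for every $k$ and all sufficiently small $\sigma$, the width $\Gamma\sqrt V/D$ is not valid.*

*(ii) Under (U), for every $\sigma$ and all sufficiently large $k$, the width $\Gamma\sqrt{V/12}/D$ is not valid.*

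Thus, for $\delta=1/m$, the best possible factor in Theorem 3.2(c) lies between $S-4/w$ and $S+11/w$. Since $wS\ge2\sqrt{4+2u}-4$, the ratio of these bounds tends to $1$ as $\theta\to0$, uniformly in $m$.

For $m=1$ we have $V=V_0$. The proof shows that, under normal noise, the failure probability at $\mu^c+\gamma_1$ tends to $\bar\Phi(\sqrt u)$. At $\theta=0.01$ this is about $0.016$, so (1) is not valid as printed. Letting $\theta\to0$ shows that $\sqrt2$ is the smallest constant factor that repairs it.

### 3.4 Merging workers to improve job success

Let $W_{12}$ combine the decision-level profile of a worker $W_1$ with the action-level profile of a worker $W_2$. Write $P_{12}$ and $P_2$ for the success probabilities of $W_{12}$ and $W_2$. Write $\mu^{(1)},\mu^{(2)}$ for their decision-level abilities, and $M^{(1)},M^{(2)}$ for their expected errors as functions of that ability.

**Corollary 3.4 (Success gain from merging).** *Let $\gamma^{(1)},\gamma^{(2)}$ be widths given by Theorem 3.2 for $W_{12}$ and $W_2$. If*

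$$M^{(1)}(\mu^{(1)}-\gamma^{(1)})\le\tau\le M^{(2)}(\mu^{(2)}+\gamma^{(2)}),$$

*then $P_{12}-P_2\ge1-2\theta$.*

This is the merging theorem of [CHV] with the new widths in place of (1).

### 3.5 Application: thresholds of transitive sets

Let $\mathcal A$ be a nonempty proper increasing Borel subset of $\mathbb R^N$, invariant under a transitive group of coordinate permutations. For a standard Gaussian vector $Z$, define $t_\beta$ by $\Pr[Z+t_\beta\mathbf 1\in\mathcal A]=\beta$. By [KMS, Corollary 1.7], $t_{1-\theta}-t_\theta=O(\ln(1/2\theta)/\sqrt{\ln N})$.

**Corollary 3.5 (Optimal one-sided Gaussian threshold).** *Take $\delta=1/N$ in (4). Then $t_{1/2}-t_\theta$ and $t_{1-\theta}-t_{1/2}$ are both at most $S+23/w$. For $\mathcal A=\{z:\max_iz_i\ge0\}$, we have $t_{1/2}-t_\theta\ge S-6/w$.*

Keller, Mossel and Sen ask which transitive monotone test of a Gaussian mean is least powerful [KMS, Section 1.1]. The corollary gives an approximate answer. Among such tests of level $\theta$, the maximum needs the largest separation to reach power $1/2$, up to an additive $O(1/\sqrt{\ln N})$.

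## 4 Conclusions, limitations, and future work

The worst-case width of the transition is governed by an effective variance and by the largest influence of a subskill. Jobs that average within tasks and are judged by their worst task are extremal.

Our optimality claims concern the worst case, and the lower bound is informative only when $S>4/w$. The leading constant for uniform noise remains open. When $\eta>0$ and the noise is (T), or (U) with $\sigma_1>0.99$, we obtain the gain from small influences only up to an absolute constant. The constant $11$ is not optimized, so part (a) is numerically the best bound for small jobs. We do not treat dependent noise.

## A Properties of ability profiles

### A.1 Gaussian tools

Throughout, $Z$ is a standard Gaussian vector or variable. Put

$$U_\rho G(z)=\mathbb E\,G\big(\rho z+\sqrt{1-\rho^2}Z\big),\qquad K=\int_0^1U_\rho\,d\rho.$$

The operator $K$ preserves order, fixes constants and commutes with $z\mapsto-z$. We use four published facts.

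*Covariance identity* [BGH]. For Lipschitz $F$ and $G$,

$$\operatorname{Cov}(F,G)=\sum_i\mathbb E[\partial_iG\cdot K\partial_iF].\tag{6}$$

*Borell's theorem* [Bor]. If $F,G:\mathbb R^N\to[0,1]$ have means $\bar\Phi(s),\bar\Phi(t)$ and $0<\rho<1$, then

$$\mathbb E[G\,U_\rho F]\le\mathbb E[\mathbf 1_{\{z_1>t\}}\,U_\rho\mathbf 1_{\{z_1>s\}}].\tag{7}$$

For this functional form see [MN, Theorem 1.2 and Section 1.6].

*Hypercontractivity* [Nel]. For $0<\rho<1$,

$$\mathbb E[G\,U_\rho G]\le\|G\|_{1+\rho}^2.\tag{8}$$

*Hazard rate bounds* [Bir, Sam]. For $t\ge0$, the function $\lambda=\varphi/\bar\Phi$ satisfies $\frac14(3t+\sqrt{t^2+8})\le\lambda(t)\le\frac12(t+\sqrt{t^2+4})$. In particular,

$$\frac1{\sqrt{t^2+4}}\le\lambda(t)-t\le\frac2{\sqrt{t^2+4}},\qquad\lambda(t)^2\le t^2+2.\tag{9}$$

Integrating $\lambda(t)\ge t$ gives

$$\bar\Phi(s)/\bar\Phi(t)\ge\exp\big((t^2-s^2)/2\big)\qquad(0\le s\le t).\tag{10}$$

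### A.2 Quantile maps of the noise laws

Write a subskill error with parameters $e,\sigma$ as $q(Z,e)$, where $q$ is nondecreasing in its first argument. Let $q'=\partial_zq$. Let $\dot q$ be the smaller of the one-sided derivatives in $e$, and put $\nu=\min\{1,\dot q\}$.

**Lemma A.1 (Noise is controlled by the response to ability).** *For each noise law:*

*(i) $q$ is Lipschitz, $0\le q'\le\sigma$ and $\dot q\ge0$.*

*(ii) $q'Kq'\le\sigma^2\nu$. For (U), $q'Kq'\le\sigma^2\nu/4$.*

*(iii) $q'\le12Kq'$.*

*(iv) $q'\le\sigma\nu$ for (C), and for (U) with $\sigma\le0.99$.*

*Proof.* We may assume $\sigma>0$. For (C), $q=e+\sigma z$ and all claims are immediate. For the other laws, approximating an indicator by ramps in (6) gives

$$\operatorname{Cov}\big(q(Z,e),\mathbf 1_{Z>z}\big)=\varphi(z)\,Kq'(z).\tag{11}$$

*Uniform noise.* Put $v=2\Phi(z)-1$ and $b=\min\{e,1-e\}\le\frac12$. Then $q=e+\sigma bv$. Hence $q'=2\sigma b\varphi\le\sigma\varphi$ and $\nu\ge1-\sigma|v|$, and (i) follows. The left side of (11) equals $\sigma b(1-v^2)/4$. Therefore

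$$q'Kq'=\sigma^2b^2(1-v^2)/2\le\sigma^2(1-|v|)/4,$$

which proves (ii).

For (iv) it suffices that $\varphi(z)\le1-0.99|v|=0.01+1.98\,\bar\Phi(|z|)$. The function $\varphi-1.98\,\bar\Phi$ has derivative $(1.98-z)\varphi(z)$. Its maximum is therefore at $z=1.98$, where its value is $0.0089\ldots<0.01$.

*Truncated normal noise.* Here $q=e+\sigma\Phi^{-1}(\alpha+\beta\Phi(z))$ for some $\alpha,\beta>0$ with $\alpha+\beta<1$. The function $I=\varphi\circ\Phi^{-1}$ is concave and nonnegative, so $I(\alpha+\beta t)\ge\beta I(t)$. This gives $q'\le\sigma$.

The laws form an exponential family in $e$, so $\partial_e\Pr[\zeta>t]=\sigma^{-2}\operatorname{Cov}(\zeta,\mathbf 1_{\zeta>t})$. The density of $\zeta$ at $q(z,e)$ is $\varphi(z)/q'$. Differentiating $\Pr[\zeta>q(z,e)]=\bar\Phi(z)$ in $e$ and using (11) gives $\sigma^2\dot q=q'Kq'$. Thus $0\le\dot q\le1$, and (i) and (ii) follow.

*Proof of (iii).* Both laws are log-concave, and the claim is trivial for a point mass. By reflection, assume $z\ge0$. The hazard rate of $\zeta$ at $q(t,e)$ is $\lambda(t)/q'(t)$. By log-concavity it is nondecreasing in $t$.

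Now $\operatorname{Cov}(\mathbf 1_{Z>t},\mathbf 1_{Z>z})$ is nonnegative, and equals $\Phi(t)\bar\Phi(z)$ for $t\le z$. So (11) gives

$$Kq'(z)\ge\frac1{\lambda(z)}\int_{-\infty}^zq'\Phi\ge\frac{q'(z)}{\lambda(z)^2}\int_{-\infty}^z\lambda\Phi\ge q'(z)\,\frac{\ln2-\frac12+z^2/4}{z^2+2}\ge\frac{q'(z)}{12}.$$

The third step uses $\int_{-\infty}^0\lambda\Phi=\ln2-\frac12$, the bound $\lambda(t)\Phi(t)\ge t/2$ for $t\ge0$, and (9). ∎

## B Proofs of results in Section 3

We first construct a path along which ability and threshold move together. Each part of Theorem 3.2 then follows from a differential inequality along this path.

The functions we differentiate along the path are Lipschitz. Statements about their derivatives hold almost everywhere, and Fubini's theorem justifies differentiating under expectations.

### B.1 A path of jobs, and proof of Theorem 3.2(a)

Fix $\Gamma>0$ and $\mu\in J$ with $|\mu-\mu^c|\ge\Gamma\sqrt V/D$. Let $\varepsilon\in\{\pm1\}$ be the sign of $\mu-\mu^c$, and let $0<X<\Gamma$. For $x\in[0,X]$ and $z\in\mathbb R^{2n}$, define

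$$\mu_x=\mu-\frac{\varepsilon\eta(X-x)}{\sqrt V},\qquad\zeta_i(z,x)=q_i\big(\varepsilon z_i,e_i(\mu_x)\big),$$

$$F_x(z)=F(z,x)=\varepsilon\,\frac{\mathsf{Err}(\zeta(z,x))-\tau}{\sqrt V}+\frac RV(X-x)+\Gamma-X.$$

Since $\eta D\le V$, the point $\mu_x$ lies between $\mu^c$ and $\mu$. To prove that $\Gamma\sqrt V/D$ is valid, it suffices to show that

$$\Pr\big[\varepsilon(\mathsf{Err}(\zeta)-\tau)\ge0\big]=\Pr[F_X\ge\Gamma-X]\tag{12}$$

is at most $\theta$, where the left side is evaluated at ability $\mu$.

Put $y(x)=-\mathbb EF_x$ and

$$c_i=\frac{L_i\sigma_i}{\sqrt V},\qquad b_i=\frac{L_i\,q_i'(\varepsilon z_i,e_i(\mu_x))}{\sqrt V},\qquad\pi_i=\frac{\partial_i\mathsf{Err}(\zeta(z,x))}{L_i}\in[0,1].$$

**Lemma B.1 (Properties of the path).**

*(F1) $\partial_iF=b_i\pi_i$, and $0\le b_i\le\min\{c_i,12Kb_i\}$.*

*(F2) $y(0)\ge0$, $y'\ge1$, and $\mathbb E\pi_i\le\delta y'$.*

*(F3) $\sum_i(Kb_i)\,\partial_iF\le-\partial_xF$.*

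*(F4) Under the proviso of Theorem 3.2(c), $\sum_ic_i\,\partial_iF\le-\partial_xF$.*

*Proof.* (F1) follows from the one-variable chain rule and Lemma A.1(i),(iii).

For (F2), we have $y'=(\eta|M'(\mu_x)|+R)/V\ge1$. Then (3) gives $\mathbb E\pi_i\le\delta y'$. Also $\varepsilon(\tau-M(\mu_0))\ge D|\mu_0-\mu^c|$, so

$$y(0)\ge\Big(\Gamma-\frac{\eta DX}V\Big)-\frac{RX}V-\Gamma+X=0.$$

For (F3) and (F4), fix a point where $F$ is differentiable. Let $\kappa_i$ be the value of $Kb_i$ at that point for (F3), and let $\kappa_i=c_i$ for (F4). Move $(z,x)$ with velocity $(\kappa,1)$. The right derivative of $\varepsilon\zeta_i$ is then at most

$$\kappa_iq_i'-\frac{\eta r_i\dot q_i}{\sqrt V}.$$

We claim that this is at most $d_i/\sqrt V$. If $\eta r_i=0$, the claim follows from $\kappa_i\le c_i$ and $q_i'\le\sigma_i$. Otherwise $i$ is a decision-level subskill and $\eta>0$. Lemma A.1(ii) for (F3), or Lemma A.1(iv) for (F4), then bounds the expression by $(L_i\sigma_i^2-\eta r_i)\nu_i/\sqrt V\le d_i/\sqrt V$.

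By (2), monotonicity and continuity, $\mathsf{Err}(\zeta+td)-\mathsf{Err}(\zeta)\le tR$ for all $\zeta$ and all $t\ge0$. Since $\mathsf{Err}$ is monotone and Lipschitz, $\varepsilon\,\mathsf{Err}(\zeta)$ grows at rate at most $R/\sqrt V$ along our motion. The derivative of $F$ in direction $(\kappa,1)$ is therefore at most $R/V-R/V=0$. ∎

**Proof of Theorem 3.2(a).** Let $\psi$ be nondecreasing and Lipschitz. By (F1), $K\partial_iF\le Kb_i$. Hence (6) and (F3) give

$$\operatorname{Cov}(F_x,\psi(F_x))\le\sum_i\mathbb E[\psi'(F_x)\,\partial_iF\cdot Kb_i]\le-\frac d{dx}\mathbb E\psi(F_x).\tag{13}$$

Take $\psi(t)=\min\{1,t_+/(\Gamma-X)\}$. Since $t\psi(t)\ge0$ and $y(x)\ge x$, the covariance is at least $x\,\mathbb E\psi(F_x)$. Integrating gives $\mathbb E\psi(F_X)\le\exp(-X^2/2)$, which bounds (12). Let $X$ increase to $\Gamma=\sqrt{2u}$. ∎

### B.2 A covariance inequality for small influences

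**Lemma B.2 (Covariance bound).** *Let $F,G$ be Lipschitz on $\mathbb R^N$, with $0\le\partial_iG\le\partial_iF\le c_i$ for all $i$. Let $a_*\ge0$, and suppose that either $a_*=0$ or $\mathbb E\partial_iF\le c_i\bar\Phi(a_*)$ for all $i$. If $A,B>0$ satisfy $A\ge\sum_ic_i\mathbb E\partial_iF$ and $B\ge\sum_ic_i\mathbb E\partial_iG$, then*

$$\operatorname{Cov}(F,G)\le B\,\Psi(A/B),\qquad\Psi(t)=1-\frac{a_*}{\sqrt{a_*^2+4+2\ln_+t}},$$

*where $\ln_+t=\max\{0,\ln t\}$.*

*Proof.* If $a_*=0$, use (6) and $K\partial_iF\le c_i$. Suppose $a_*>0$. Coordinates with $\mathbb E\partial_iG=0$ contribute nothing to (6), so we discard them. For the others, write

$$\alpha_i=\mathbb E\partial_iF/c_i=\bar\Phi(a_i),\qquad\beta_i=\mathbb E\partial_iG/c_i=\bar\Phi(t_i).$$

Then $a_*\le a_i\le t_i$. Integrate (7) over $\rho$ and apply (6) in one dimension. This gives

$$\begin{aligned}c_i^{-2}\,\mathbb E[\partial_iG\cdot K\partial_iF]&\le\operatorname{Cov}\big((Z_1-a_i)_+,(Z_1-t_i)_+\big)\\&\le\mathbb E[(Z_1-a_i)(Z_1-t_i)_+]\\&=\beta_i\big(1-a_i(\lambda(t_i)-t_i)\big).\end{aligned}$$

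By (9), $\lambda(t_i)-t_i\ge(t_i^2+4)^{-1/2}$. By (10), $t_i^2\le a_i^2+2\ln(\alpha_i/\beta_i)$. The map $t\mapsto t/\sqrt{t^2+c}$ is increasing for $c>0$, so the last line is at most $\beta_i\Psi(\alpha_i/\beta_i)$.

The function $\Psi$ is nondecreasing and is concave on $[1,\infty)$. Put $B_0=\sum_ic_i^2\beta_i\le B$, which we may assume is positive. Jensen's inequality gives $\operatorname{Cov}(F,G)\le B_0\Psi(A/B_0)$.

It remains to check that $B\mapsto B\Psi(A/B)$ is nondecreasing. This is clear for $B\ge A$. For $B<A$, put $\omega=\sqrt{a_*^2+4+2\ln(A/B)}$. The derivative is $1-a_*/\omega-a_*/\omega^3$. It is positive because $\omega-a_*\ge2/\omega>a_*/\omega^2$. ∎

### B.3 Proof of Theorem 3.2(c): the sharp width

We have only a lower bound on $y'$, while Lemma B.2 weakens when $y'$ is large. The next lemma shows that $y'$ is rarely large unless $y$ is already well ahead of $x$.

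**Lemma B.3 (Regular times).** *Let $y$ be Lipschitz on $[0,X]$, with $y(0)\ge0$ and $y'\ge1$. Put $\xi(x)=2+w(y(x)-x)\ge2$, and call $x$ regular if $y'(x)\le\xi(x)^2$. The irregular times have measure less than $1/w$. Moreover, $wy(x)\ge\xi(x)$ for $x\ge2/w$.*

*Proof.* The function $\xi$ is nondecreasing, and $\xi'>w(\xi^2-1)$ at irregular times. Their measure is thus at most $w^{-1}\int_2^\infty dt/(t^2-1)=(\ln3)/(2w)$. The last claim is immediate from the definition of $\xi$. ∎

**Proposition B.4 (Sharp tail bound along a path).** *Let $\theta\in(0,1)$ and $\delta>0$. Define $u,a,w,S$ by (4), and put $X=S+9/w$. Let $F$ be Lipschitz on $\mathbb R^N\times[0,X]$, and put $y(x)=-\mathbb EF_x$. Suppose there are constants $c_i$ such that*

$$0\le\partial_iF\le c_i,\qquad\sum_ic_i\partial_iF\le-\partial_xF,\qquad\mathbb E\partial_iF_x\le c_i\delta y'(x),$$

*and suppose that $y(0)\ge0$ and $y'\ge1$. Then $\Pr[F_X\ge2/w]\le\theta$.*

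*Proof.* Put $Q(x)=\mathbb E(F_x)_+$ and $p=-Q'\ge0$.

*Step 1: a differential inequality.* We show that for almost every $x$ and all $t\ge0$,

$$(y+Q)Q\le\max\big\{p,\ e^{-wt-t^2/2}\big\}\cdot\frac{t+(4+2\ln y')/w}{w+t}.\tag{14}$$

Take $G=(F_x)_+$. Then $\operatorname{Cov}(F_x,G)=\mathbb EG^2+yQ\ge(y+Q)Q$. The hypotheses give $\sum_ic_i\mathbb E\partial_iF_x\le y'$ and $\sum_ic_i\mathbb E\partial_iG\le p$.

Put $a_*=\sqrt{(a^2-2\ln y')_+}$. If $a_*>0$, then $\delta=\bar\Phi(a)$, and (10) gives $\delta y'\le\bar\Phi(a_*)$. So Lemma B.2 applies, with $A=y'$ and with $B$ equal to the maximum in (14). When $a_*>0$,

$$a_*^2+4+2\ln_+(A/B)\le a_*^2+4+2\ln y'+2wt+t^2=(w+t)^2.$$

Hence $\Psi(A/B)\le(t+w-a_*)/(w+t)$. This also holds when $a_*=0$. Finally, $w-a_*\le(w^2-a_*^2)/w\le(4+2\ln y')/w$, which proves (14).

*Step 2: $Q(8/w)\le2/w$.* Write $\hat Q=wQ$, and suppose that $\hat Q(8/w)>2$. Then $\hat Q>2$ on $[0,8/w]$. At a regular $x\in[2/w,8/w]$, Lemma B.3 and (14) with $t=0$ give

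$$2\sqrt\xi\,\hat Q^{3/2}\le(wy+\hat Q)\hat Q\le\max\{p,1\}(4+4\ln\xi)\le5\sqrt\xi\max\{p,1\}.$$

Since $\frac25\cdot2^{3/2}>1$, it follows that $p\ge\frac25\hat Q^{3/2}$. Equivalently, $(\hat Q^{-1/2})'\ge w/5$.

The regular times in this interval have measure at least $5/w$, and $\hat Q^{-1/2}$ is nondecreasing. Thus $\hat Q(8/w)\le1$, a contradiction.

*Step 3: comparison with a barrier.* For $x\ge8/w$, let $t(x)$ be the measure of the regular times in $[8/w,x]$. Put

$$\bar Q(x)=\frac2w\exp\big(-wt(x)-t(x)^2/2\big).$$

At a regular time, $4+2\ln y'\le4+4\ln\xi\le\xi+6$. Hence

$$t(x)+\frac{4+2\ln y'}w\le x-\frac8w+\frac{\xi+6}w=y.$$

So (14) with $t=t(x)$ gives $(w+t)Q\le\max\{p,w\bar Q/2\}$. If $Q>\bar Q$, this forces

$$p\ge(w+t)Q>(w+t)\bar Q=-\bar Q'.$$

At irregular times, $\bar Q'=0\ge Q'$. Therefore $(Q-\bar Q)_+$ is nonincreasing. It vanishes at $8/w$ by Step 2, so $Q(X)\le\bar Q(X)$.

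By Lemma B.3, $t(X)\ge X-9/w=S$. Since $wS+S^2/2=u$, we get $Q(X)\le2\theta/w$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.2(c).** Take $\Gamma=S+11/w$ and $X=S+9/w$ in Section B.1. Properties (F1), (F2) and (F4) give the hypotheses of Proposition B.4. Since $\Gamma-X=2/w$, the proposition bounds (12) by $\theta$. ∎

### B.4 Proof of Theorem 3.2(b): all noise laws and all $\eta$

We have $S\ge u/\sqrt{w^2+2u}\ge\frac12\min\{\sqrt u,u/w\}$. In view of part (a), it suffices to obtain a valid width with $\Gamma=O(u/w)$. If $\delta>1/2$, then $w=2$, and part (a) already does this because $u\ge\ln2$.

Assume therefore that $\delta\le1/2$. By (10), $w^2\le4+2\ln(1/\delta)\le8\ln(1/\delta)$. Below, $c$ denotes a positive absolute constant that may decrease from line to line.

Let $\tilde F=F-x$, with $F$ as in Section B.1 and with $X,\Gamma$ to be chosen. Define $y,Q,\hat Q,p,\xi$ and regular times from $\tilde F$ as in Section B.3. Properties (F1) and (F2) still hold, and (F3) improves to

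$$1+\sum_i(Kb_i)\,\partial_i\tilde F\le-\partial_x\tilde F.\tag{15}$$

From (15), and from (13) applied to $\tilde F$ with $\psi(t)=t_+$, we get

$$\Pr[\tilde F_x>0]\le p,\qquad(y+Q)Q\le p.\tag{16}$$

We claim that at almost every regular $x\ge2/w$,

$$p\ge c\max\{\hat Q,\hat Q^{3/2}\}.\tag{17}$$

At such times, $wy\ge\xi\ge\sqrt{y'}$ by Lemma B.3.

*Case 1: $y'>\delta^{-1/2}$.* Then $wy\ge\delta^{-1/4}\ge\exp(w^2/32)\ge cw^4$. By (16),

$$w^2p\ge(wy+\hat Q)\hat Q\ge\max\big\{wy\,\hat Q,\ 2\sqrt{wy}\,\hat Q^{3/2}\big\},$$

which gives (17).

*Case 2: $y'\le\delta^{-1/2}$.* Then $\mathbb E\pi_i\le\sqrt\delta$. Let $G$ be $\tilde F_x$ or $(\tilde F_x)_+$. In both cases $\partial_iG=b_i\chi_i$ with $0\le\chi_i\le\pi_i\le1$. By (8), Hölder's inequality and (F1),

$$\mathbb E[\partial_iG\,U_\rho\partial_iG]\le\mathbb E[b_i^2\chi_i]\,(\mathbb E\chi_i)^{\frac{1-\rho}{1+\rho}}\le12\,\delta^{(1-\rho)/4}\,\mathbb E[(Kb_i)\,\partial_iG].$$

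Integrate over $\rho$, sum over $i$, and use (6) and (15). With $\kappa=384/w^2$, this gives

$$\operatorname{Var}(\tilde F_x)\le\kappa y',\qquad\operatorname{Var}\big((\tilde F_x)_+\big)\le\kappa p.$$

We apply Cauchy–Schwarz twice. First,

$$yQ\le\operatorname{Cov}\big(\tilde F_x,(\tilde F_x)_+\big)\le\kappa\sqrt{y'p}\le\kappa wy\sqrt p,$$

so $p\ge c\hat Q^2$. Second, by (16),

$$Q^2\le\Pr[\tilde F_x>0]\;\mathbb E(\tilde F_x)_+^2\le p\,(Q^2+\kappa p).$$

So either $p\ge1/2$ or $Q^2\le2\kappa p^2$, and hence $p\ge c\min\{1,\hat Q\}$. The first bound gives (17) when $\hat Q\ge1$, and the second gives it when $\hat Q\le1$.

*Conclusion.* Fix the constant $c$ in (17). At regular times $x\ge2/w$ with $Q>0$, we have $(\hat Q^{-1/2})'\ge cw/2$ and $(\ln\hat Q)'\le-cw$. Starting from $x=2/w$, regular time $2/(cw)$ therefore brings $\hat Q$ down to at most $1$. A further regular time $u/(cw)$ brings it down to at most $\theta$.

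Take $X=(3+(2+u)/c)/w$ and $\Gamma=2X+1/w=O(u/w)$. By Lemma B.3, $\hat Q(X)\le\theta$. By Markov's inequality, (12) equals $\Pr[\tilde F_X\ge1/w]\le\theta$. ∎

### B.5 Proof of Theorem 3.3: optimality of the width

Limits are taken as $\sigma\to0$ in (i) and as $k\to\infty$ in (ii). Put $\varsigma=\sqrt V$ in (i) and $\varsigma=\sqrt{V/12}$ in (ii).

*The slope.* We have $e_{j1}=\frac14+\frac{1-\mu}2\in[\frac14,\frac58]$ and $e_{j2}=\frac12$. Under (T) and (U), task errors tie with probability zero. Hence, for almost every $\mu$,

$$|M'|=\tfrac12\sum_j\mathbb E[\dot q_{j1}\,\partial_{j1}\mathsf{Err}],\qquad\sum_j\partial_{j1}\mathsf{Err}=\tfrac12.$$

- Under (T), $\dot q\le1$ and $\mathbb E\dot q=\operatorname{Var}(\zeta)/\sigma^2\to1$, uniformly on $J$.
- Under (C), $\dot q=1$ and the same formulas hold off the event that some coordinate is clipped. The probability of that event tends to $0$ uniformly.
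- Under (U), $|M'|=\frac14(1\pm\sigma\mathbb E\bar v)$, where $\bar v$ is the average of the $k$ decision-level $\mathrm{Unif}[-1,1]$ variables of the worst task. Summing over tasks gives $\mathbb E|\bar v|\le m/\sqrt k$.

Thus $D\to1/4$ in every case.

*The limiting failure probability.* Let $Y$ be the maximum of $m$ independent standard normal variables. At $\mu^c=1/2$, the variable $(\mathsf{Err}-\frac12)/\varsigma$ converges in law to $Y$; in (ii) this is the central limit theorem. Its second moments are bounded, so $(\tau-\frac12)/\varsigma\to\mathbb EY$.

Moving to $\mu^c+\Gamma\varsigma/D$ lowers the average of the $e_i$ in each task by $(1+o(1))\Gamma\varsigma$. At that ability, therefore,

$$1-P\longrightarrow\Pr[Y>\mathbb EY+\Gamma].\tag{18}$$

This holds for every fixed $\Gamma>0$.

*The tail of the maximum.* We have $\frac12\le m\bar\Phi(a)\le1$. By (9),

$$\mathbb E(Y-a)_+\le m\bar\Phi(a)\,(\lambda(a)-a)\le2/w.\tag{19}$$

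Put $t=S-2/w>0$. Then $\mathbb EY+\Gamma\le a+t$ and $wt+t^2/2\le u-2$.

By (9), $\lambda(a+s)\le w+s$ for $s\ge0$. Integrating gives $\bar\Phi(a+t)\ge\bar\Phi(a)\exp(2-u)$. Also $1-(1-\beta)^m\ge m\beta/2$ whenever $0\le m\beta\le1$. Hence

$$\Pr[Y>a+t]\ge\tfrac12m\bar\Phi(a+t)\ge\tfrac14\exp(2-u)>\theta.\tag{20}$$

The limit in (18) therefore exceeds $\theta$, and the width is eventually not valid. ∎

### B.6 Proofs of Corollaries 3.4 and 3.5

**Proof of Corollary 3.4.** Both expected errors are strictly decreasing. The hypothesis therefore places $\mu^{(1)}$ at least $\gamma^{(1)}$ above its critical value, and $\mu^{(2)}$ at least $\gamma^{(2)}$ below its critical value. Theorem 3.2 gives $P_{12}\ge1-\theta$ and $P_2\le\theta$. ∎

**Proof of Corollary 3.5.** The map $t\mapsto\Pr[Z+t\mathbf 1\in\mathcal A]$ is analytic and nondecreasing, with limits $0$ and $1$. It is thus strictly increasing, and $t_\beta$ is well defined.

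Let $H(z)=\sup\{t:z-t\mathbf 1\in\mathcal A\}$. This function is finite and nondecreasing, and $H(z+t\mathbf 1)=H(z)+t$. It is therefore Lipschitz, with $\partial_iH\ge0$ and $\sum_i\partial_iH=1$. Transitivity gives $\mathbb E\partial_iH=1/N$.

For $\varepsilon=\pm1$, apply Proposition B.4 to $F(z,x)=\varepsilon(H(\varepsilon z)-\mathbb EH)-x$, with $c_i=1$. We obtain

$$\Pr\big[\varepsilon(H-\mathbb EH)\ge S+11/w\big]\le\theta.$$

The event $\{Z+t\mathbf 1\in\mathcal A\}$ contains $\{H>-t\}$ and is contained in $\{H\ge-t\}$. So $t_\theta$ and $t_{1-\theta}$ are within $S+11/w$ of $-\mathbb EH$. At $\theta=1/2$ we have $S\le(\ln2)/w$, so $t_{1/2}$ is within $12/w$ of $-\mathbb EH$. This proves the upper bounds.

For $\mathcal A=\{z:\max_iz_i\ge0\}$, we have $H(Z)=Y$ with $m=N$. We may assume $S>6/w$. By (19) and Markov's inequality, $-t_{1/2}\le a+4/w$. By (20), $-t_\theta\ge a+S-2/w$. Subtracting gives $t_{1/2}-t_\theta\ge S-6/w$. ∎
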